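# A Short Proof That Consistent Programs with Faithfully Convex Constraints Have No Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a consistent convex program on $R^n$, defined by finitely many real-valued, faithfully convex functions, has the same optimal value as its Lagrangian dual. We give a short proof, which requires faithful convexity only of the constraints. After a standard separation step, almost feasible points are made feasible by projecting them onto an affine set and contracting them toward a feasible point. One convexity inequality, applied twice, justifies this construction.

Let $f_0, f_1,\ldots,f_m$ be real-valued convex functions on $R^n$. We consider the program

$$(P)\qquad \text{minimize } f_0(x) \text{ over } R^n \text{ subject to } f_i(x)\leqslant 0,\quad i=1,\ldots,m,$$

and its dual

$$(P^*)\qquad \text{maximize } g(y) \text{ over } R^m_+,$$

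where

$$g(y)=\inf_{x\in R^n}L(x,y),\qquad L(x,y)=f_0(x)+\sum_{i=1}^m y_if_i(x).$$

The program $(P)$ is *consistent* if it has a feasible point. One always has $\sup(P^*)\leqslant\inf(P)$, and a strict inequality is called a *duality gap*.

Fan, Glicksberg, and Hoffman (Ref. 1) proved that there is no gap when some point satisfies all the constraints strictly. Rockafellar (Ref. 2) found that consistency is enough if every $f_i$ is *faithfully convex*, meaning that, whenever $f_i$ is affine on a nondegenerate segment, it is affine on the line containing that segment. His proof passes through two auxiliary programs. The first is handled by Ref. 1. The second is built by minimizing a partial Lagrangian along a lineality space. It is handled by an analysis of recession directions, followed by a duality theorem from his work on Helly's theorem (Ref. 3).

The result has since been extended, with such functions often called *weakly analytic*. The removal of the condition on $f_0$ is, as I recall it, due to Kummer (Ref. 4; see also Ref. 5). Tseng (Ref. 6) treats extended-real-valued functions. Champion (Ref. 7) and Ernst and Volle (Ref. 8) give general criteria for the absence of a gap. I have not been able to compare the argument below line by line with the proofs in Refs. 4–8, and no novelty is claimed for the statement.

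The aim of this note is a direct proof that uses no auxiliary program, multiplier theorem, or recession theory. It relies on three textbook facts:

- A real-valued convex function on $R^n$ is continuous.
- A bounded sequence in $R^n$ has a cluster point.
- If the closure of a nonempty convex set $U\subset R^d$ omits the origin, then some linear function is at least $1$ throughout $U$.

The idea of singling out the constraints that are active at every feasible point comes from Ref. 2, where the set called $M$ below appears, up to translation, as $C_0$. The separation step is standard, and so is the device of contracting toward a point where constraints hold strictly. The saving comes from inequality (2), whose two applications replace both auxiliary programs and the theorems used to treat them.

**Theorem.** Let $f_0,\ldots,f_m$ be real-valued convex functions on $R^n$, with $f_1,\ldots,f_m$ faithfully convex. If $(P)$ is consistent, then $\inf(P)=\sup(P^*)$. Equivalently,

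$$\inf_{x\in R^n}\ \sup_{y\in R^m_+}L(x,y)=\sup_{y\in R^m_+}\ \inf_{x\in R^n}L(x,y).$$

The two forms agree because $\sup_y L(x,y)$ equals $f_0(x)$ at feasible points and $+\infty$ elsewhere. The common value may be $-\infty$, and neither extremum need be attained. The statement contains the theorem of Ref. 2, and it covers all convex analytic constraints.

Faithful convexity is used only once, to show that $M$ is a subspace. A variant of Duffin's well-known example shows what can happen otherwise. On $R^2$, take $f_0(\xi,\eta)=\eta$ and the single constraint $f_1(\xi,\eta)=(\xi^2+\eta^2)^{1/2}-\xi$. Here $M$ is the half-line $\xi\geqslant0$, $\eta=0$, and $\inf(P)=0$. Letting $\xi\to+\infty$ with $\eta$ fixed shows that $g$ is identically $-\infty$.

**Proof.** It suffices to show that $\inf(P)\leqslant\beta$ for every real $\beta>\sup(P^*)$. Subtracting $\beta$ from $f_0$, we may assume that $\sup(P^*)<0$, and we must prove that $\inf(P)\leqslant0$.

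First, there are points $x_k$, $k=1,2,\ldots$, such that

$$f_i(x_k)\leqslant 1/k,\qquad i=0,1,\ldots,m. \tag{1}$$

Otherwise, the origin lies outside the closure of the convex set

$$U=\{u\in R^{m+1}\mid \text{for some } x,\ f_i(x)\leqslant u_i \text{ for } i=0,\ldots,m\},$$

so there are numbers $y_0,\ldots,y_m$ with $\sum y_iu_i\geqslant1$ on $U$. They are nonnegative, since increasing a coordinate never leads out of $U$, and they satisfy $\sum_{i=0}^m y_if_i(x)\geqslant1$ for all $x$. Taking $x$ feasible shows that $y_0>0$. Then $g(y_1/y_0,\ldots,y_m/y_0)\geqslant 1/y_0>0$, a contradiction.

Next, choose a feasible point at which as few constraints as possible are active (hold with equality), and translate it to the origin. Put

$$I=\{i\geqslant1\mid f_i(0)=0\},\qquad M=\{x\mid f_i(x)\leqslant0 \text{ for all } i\in I\}.$$

Let $x\in M$. For all small $t>0$, the point $tx$ lies in $M$ by convexity and satisfies the other constraints strictly by continuity. It is therefore feasible, and minimality forces $f_i(tx)=0$ for every $i\in I$. By faithful convexity, these equations hold for all real $t$. Thus the convex set $M$ is closed under multiplication by real scalars, so it is a subspace.

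Write $x_k=v_k+w_k$, with $v_k\in M$ and $w_k\in M^\perp$. Whenever $x_k=a+b$ and $0<t<1$, convexity and (1) give

$$f_i(ta)\leqslant \frac1k+(1-t)\,f_i\Big(\frac{-t}{1-t}\,b\Big),\qquad i=0,1,\ldots,m. \tag{2}$$

Apply (2) with $a=w_k$, $b=v_k$, and $t=t_k=1/(2+|w_k|)$. Every multiple of $v_k$ lies in $M$, so

$$f_i(t_kw_k)\leqslant 1/k,\qquad i\in I.$$

Every cluster point of the bounded sequence $t_kw_k$ therefore belongs to $M\cap M^\perp=\{0\}$. Hence $|w_k|/(2+|w_k|)\to0$, that is, $w_k\to0$.

Now apply (2) with $a=v_k$, $b=w_k$, and any fixed $t\in(0,1)$. Since $w_k\to0$, we obtain

$$\limsup_{k\to\infty}f_i(tv_k)\leqslant(1-t)f_i(0),\qquad i=0,1,\ldots,m. \tag{3}$$

The right side is negative for every constraint outside $I$, and the constraints in $I$ hold at $tv_k$ because $tv_k\in M$. So $tv_k$ is feasible for large $k$, and the case $i=0$ of (3) yields

$$\inf(P)\leqslant(1-t)f_0(0).$$

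Letting $t\to1$ gives $\inf(P)\leqslant0$, as required. ∎
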